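# What Does a Small Pace Cost? The Computational Complexity of Learning with Support Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning with support isolation, a deterministic filter decides which labels are revealed. If each class expands by a factor $1+h$, a number $T=\tilde O(1/h)$ of small paces leads from the labeled region to almost all of the class. We ask how much computation it takes to exploit these paces in dimension $d$, where a sample of reasonable size need not contain two nearby points. For linear targets with a margin, we determine the exponent of $d$ up to logarithmic factors. We give an algorithm with running time $d^{\tilde O(T)}$ that works for every filter accepting a constant mass of each class and assumes nothing about the shape of the classes beyond expansion. We prove a statistical query lower bound of $d^{\tilde\Omega(T)}$, even for a known linear filter. The algorithm uses the fact that the target makes no mistakes on the accepted instances, and this is necessary: if mistakes of total probability $h^2$ are allowed, the exponent rises from about $1/h$ to at least about $1/h^2$.

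## 1 Introduction

Semi-supervised learning uses unlabeled data to extend a limited set of labels. Xie, Sun and Li [1] study the case where the labels are selected by a deterministic filter, so that the labeled and unlabeled distributions have disjoint supports. A lender, for example, observes repayment only for applicants approved by its current rule. Their Small-Paced Self-Training crosses the boundary of the filter in short steps. It repeatedly selects a labeled and an unlabeled component at small Wasserstein-infinity distance, and transfers labels between them with a large margin classifier. Expansion and separation assumptions are used to show that such components exist.

The existence argument concerns the population. On a sample, the components are found by matching nearby instances. In high dimension, even a Gaussian class can require exponentially many samples before any two are within one pace. Minimizing a consistency loss avoids this sample cost [2, 3], but its guarantees apply to the global solution of a nonconvex problem.

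In this paper, we ask: *if the rejected instances are $T$ small paces away from the accepted ones, how much computation does it take to label them?*

For fixed accuracy and acceptance rate, each pace costs a factor polynomial in the dimension, up to logarithmic factors in the exponent. Our contributions are as follows.

1. We propose Envelope Peeling, which learns a margin halfspace under support isolation in time $d^{\tilde O(T)}$ (Theorem 3.5). Its error has the same order as the known bound for exact consistency minimization. To our knowledge, no polynomial-time guarantee was known under these assumptions, even for fixed $h$.
2. We prove that the exponent is optimal up to logarithmic factors for statistical query algorithms. We also prove that it is at least nearly squared when the target may err on a very small part of the accepted region (Theorem 5.3).

## 2 Problem Setup

Let $P$ be a distribution of $(X,Y)\in\mathbb R^d\times\{+1,-1\}$, with class-conditional distributions $P_y$ and $\mathbb E\|X\|^2\le B^2$, where $B\ge1$. Let $g:\mathbb R^d\to\{0,1\}$ be an unknown measurable filter. The learner receives independent copies of $(X,g(X)Y)$ and must return a classifier with small error under $P$.

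We take the length of one pace as the unit of distance. Write $\mathbb B(x,\rho)$ for the closed Euclidean ball, $\mathcal N_\rho(V)=\bigcup_{x\in V}\mathbb B(x,\rho)$, and $\mathcal N=\mathcal N_1$.

**Assumption 2.1 (Expansion).** For some $h\in(0,1]$ and both classes, $P_y(V)\le 1/2$ implies $P_y(\mathcal N(V))\ge(1+h)P_y(V)$.

**Assumption 2.2 (Margin).** There is a score $t(x)=w^\top x+b$ with $\|w\|=1$ and $P(Yt(X)<1)\le\mu$.

**Assumption 2.3 (Acceptance).** For both classes, $P(g(X)=1,Y=y)\ge p>0$.

**Assumption 2.4 (Clean accepted labels).** Almost surely, $g(X)=1$ implies $Yt(X)\ge0$.

The learner knows $h,p,B$ and an accuracy $\varepsilon\in(0,1)$. Define

$$\zeta=\frac{h\min\{\varepsilon,p\}}{200},\qquad T=\left\lceil\frac{\ln(1/\zeta)}{\ln(1+h)}\right\rceil,\qquad R=2T .$$

**Remark 2.5.** Assumption 2.1 is the $(0.5,1+h)$-expansion of [1, 2]. Assumption 2.2 asks for a single linear score, whereas [1] allows a different one on each component. Assumption 2.4 holds automatically when $\mu=0$. In that case the problem is solved by linear programming if a random constant fraction of all labels is revealed, so the computational cost studied here is caused by the filter.

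## 3 Envelope Peeling

Our method replaces the search for nearby instances by a bound on how much a polynomial can change near each instance.

### 3.1 Envelope Peeling Framework

We want a polynomial that fits the revealed labels and is almost constant around most instances. If $|t|$ were bounded by $O(T)$, an approximation of $\operatorname{sign}(t)$ of degree $\tilde O(T)$ would suffice. Expansion, however, permits exponential tails at scale $1/h$, and on these tails the approximation is far too large. We must therefore remove the tails in a direction that we do not know.

The labels make this possible. An odd power of $t$ is large and positive on the tail of the positive class, and bounded above near every accepted negative instance. Searching for polynomials with this property is a convex problem.

**Polynomials.** Let $k$ be the least even integer above $C_1R\ln(1/\zeta)$, for a large absolute constant $C_1$. Set

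$$\lambda=16/p,\qquad D=\lceil B/\sqrt\zeta\rceil+R,\qquad H=(10dD)^{k+2},\qquad K=H(2D)^{k+2}.$$

Let $\|f\|_1$ be the sum of the absolute values of the coefficients of $f$. Let $\mathcal F$ be the set of polynomials of degree at most $k+2$ with $\|f\|_1\le H$. A *grid polynomial* is a member of $\mathcal F$ whose coefficients are multiples of $\xi=\zeta^2/\big(10(2D(d+1))^{k+2}\big)$.

**Envelopes.** We use the standard moment relaxation of the unit ball [7]. Let $\mathcal M$ be the set of linear functionals $\tilde{\mathbb E}$, on polynomials in $z\in\mathbb R^d$ of degree at most $k+2$, such that

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}[a^2]\ge0\ \ (\deg a\le k/2+1),\qquad \tilde{\mathbb E}[(1-\|z\|^2)a^2]\ge0\ \ (\deg a\le k/2).$$

The upper and lower envelopes of $f$ at radius $\rho$ are

$$\overline f_\rho(x)=\max_{\tilde{\mathbb E}\in\mathcal M}\tilde{\mathbb E}f(x+\rho z),\qquad \underline f_\rho(x)=\min_{\tilde{\mathbb E}\in\mathcal M}\tilde{\mathbb E}f(x+\rho z).$$

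**Overall framework.** Draw $n$ instances, and let $U$ be the multiset of those with norm at most $D$. Let $L_y\subseteq U$ consist of the accepted instances with label $y$. For $A\subseteq U$, write

$$m(A)=\frac{|A|}{n},\qquad \langle\phi\rangle_A=\frac1n\sum_{x\in A}\phi(x).$$

Algorithm 1 removes from a set $W$ the instances that polynomials certify to be far from most of a reference set $A$. Algorithm 2 applies it at most three times and then fits one polynomial.

> **Algorithm 1** $\mathrm{Peel}(A,W)$
>
> Start with $V=\emptyset$ and repeat:
>
> 1. Find a grid polynomial $f$ within $1$ of the maximum over $\mathcal F$ of
> $$\Phi(f)=\langle\underline f_R\rangle_W-\lambda\langle(\overline f_R)_+\rangle_A .$$
> 2. If $\Phi(f)<2$, return $(V,W)$.
> 3. Find $s\in\{1,\dots,K\}$ such that
> $$m(W\cap\{\underline f_R>s\})-\lambda\, m(A\cap\{\overline f_R>s\})\ge1/K .$$
> 4. Add the region $\{f>s\}$ to $V$, and delete from $W$ the instances with $\underline f_R>s$.

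> **Algorithm 2** Envelope Peeling
>
> 1. For each $y$, compute $(V_y,C_y)=\mathrm{Peel}(L_{-y},L_y)$. If $m(C_y)<p/2$, return the classifier equal to $y$ on $V_y$ and to $-y$ elsewhere.
> 2. Let $C=C_{+1}\cup C_{-1}$ and compute $(V_0,U')=\mathrm{Peel}(C,U)$.
> 3. Find a grid polynomial $f$ within $\zeta$ of the minimum over $\mathcal F$ of
> $$\Psi(f)=\langle\overline f_{1/2}-\underline f_{1/2}\rangle_{U'}+\langle|f-Y|\rangle_C .$$
> 4. Let $J=\lceil1/\zeta\rceil$. Choose $\theta\in\{-\frac12+\frac jJ:0\le j\le J\}$ to minimize $m(U'\cap\{\underline f_{1/2}\le\theta\le\overline f_{1/2}\})$. Return $\operatorname{sign}(f-\theta)$.

### 3.2 Theoretical Analysis

We state four lemmas and then the main theorem. Assumptions 2.1–2.4 hold throughout, and the proofs are in Appendix A.

**Lemma 3.1.** *If $P_y(A)\ge\zeta$ and $P_y(A')\ge\zeta$, then some $x\in A$ and $x'\in A'$ satisfy $\|x-x'\|\le R$.*

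In particular, $2T$ paces from the accepted region cover all but a $\zeta$ fraction of each class. This is why we call $T$ the number of paces.

**Lemma 3.2.** *Let $\deg f\le k+2$.*

1. *On $\mathbb B(x,\rho)$ we have $\underline f_\rho(x)\le f\le\overline f_\rho(x)$. The upper envelope is convex in $f$, and the lower one is concave.*
2. *If $\|x\|,\rho\le D$, both envelopes are $(2D)^{k+2}$-Lipschitz in $f$ for $\|\cdot\|_1$. In particular, they lie in $[-K,K]$ for $f\in\mathcal F$.*
3. *If $f=q\circ t$ for a univariate polynomial $q$, the envelopes equal the minimum and maximum of $q$ on $[t(x)-\rho,t(x)+\rho]$.*

The relaxation is thus valid for every polynomial, and exact for the polynomials that we use as witnesses.

**Lemma 3.3.** *Algorithm 1 is well defined and performs at most $K$ deletion rounds. Let $(f_i,s_i)$ be its choices and $(V,W')$ its output, and put*

$$V^\circ=\bigcup_i\{x:f_i>s_i\text{ throughout }\mathbb B(x,R)\}.$$

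*Then $W\setminus W'\subseteq V^\circ$, $\ m(A\cap\mathcal N_R(V))\le p/16$, and*

$$\langle\underline f_R\rangle_{W'}\le\lambda\langle(\overline f_R)_+\rangle_A+3\qquad\text{for all }f\in\mathcal F.\tag{1}$$

Inequality (1) holds for all of $\mathcal F$, and so for powers of the unknown score. This gives the central step.

**Lemma 3.4.** *For a suitable $n=(dD)^{O(k)}$, the following holds with probability at least $0.99$. If Algorithm 2 returns in Step 1, its error is at most $\zeta$. Otherwise $m(U')\ge1-4\zeta$, and*

$$\big\langle(1+|t|/R)^k\big\rangle_A\le4\lambda^2\,9^k\qquad\text{for both }A=C\text{ and }A=U'.\tag{2}$$

Either peeling already separates the classes, or the surviving scores have $k$-th moment $O(T)^k$, as if they were bounded by $O(T)$. Before peeling, this moment can be as large as $\Theta(k/h)^k$.

**Theorem 3.5.** *Suppose Assumptions 2.1–2.4 hold with $\mu\le hp/200$. With probability at least $0.99$, Algorithm 2 returns a classifier with error at most*

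$$\frac{8\mu}{h}+\varepsilon .$$

*Its sample size and running time are $(dB/\zeta)^{O(T\log(1/\zeta))}$.*

For fixed $h,p,\varepsilon$, the running time is polynomial in $d$ and $B$.

## 4 Implementation

**Solving the convex programs.** The set $\mathcal M$ is defined by two semidefinite constraints of size $(d+1)^{O(k)}$. It lies in $[-1,1]$ in each monomial coordinate (Appendix A.2). The moments of the uniform distribution on the unit ball give a strictly feasible rational point of polynomial bit length. The ellipsoid method [12] therefore computes each envelope in time polynomial in this size and the number of bits of accuracy.

By Lemma 3.2, $\Phi$ is concave, $\Psi$ is convex, and both are $(1+\lambda)(2D)^{k+2}$-Lipschitz. The same method optimizes them over $\mathcal F$. Rounding coefficients toward zero to the grid changes either objective by at most $\zeta/5$. We round upper envelopes up and lower envelopes down, to within $\zeta^2/10$. This preserves the bounds in Lemma 3.2(1), and the errors fit within the optimization tolerances of both algorithms. There are $O(K)$ optimizations, so the total time is $(dD)^{O(k)}$, times a polynomial in the input bit length.

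**Statistical queries.** The algorithm uses the data only through averages of functions bounded by $(dD)^{O(k)}$. It can therefore also run on population expectations known to accuracy $(dD)^{-O(k)}$. The gap $1/K$ in Algorithm 1 becomes $1/(2K)$, and the remaining errors take the place of the sampling error $\zeta$ in the analysis. The upper bound thus also holds in the model of the next section.

## 5 Lower Bounds

A statistical query (SQ) algorithm [13] adaptively chooses functions $\phi$ with values in $[-1,1]$. For each, it receives $\mathbb E\phi(X,g(X)Y)$ up to an adversarial error $\tau$, called the tolerance. We use the hidden-direction method of [14]. The new requirements are that the revealed labels hide the direction exactly and that every measurable set expands. The proofs are in Appendix B.

**Lemma 5.1.** *Let $\kappa\ge1$ be an integer, $I$ a possibly empty interval of length at most $1/(200\sqrt\kappa)$, and $M\in\{200\sqrt\kappa,\infty\}$. There is a function $a$, equal to zero on $I\cup\{|s|>M\}$ and with values in $[1/2,3/2]$ elsewhere, such that*

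$$\mathbb E[a(G)q(G)]=\mathbb E[q(G)],\qquad G\sim N(0,1),$$

*for every polynomial $q$ of degree at most $\kappa$.*

A gap can thus be opened in a Gaussian, and its tails removed, without changing low moments or creating other regions of low relative density.

**Construction.** Let $\sigma=1600\sqrt\kappa$, $\ell\ge\sigma$ and $L>0$. Let $\pi$ be the law on $\mathbb R$ with an atom of mass $1/2$ at zero and density $e^{-|u|/\ell}/(4\ell)$ elsewhere. Write $[u]$ for the integer nearest to $u$.

Let $a_u$ be given by Lemma 5.1, with $I=\{s:|[u]+\sigma s|<4\}$ when $|u|<L$, and $I=\emptyset$ otherwise. Only finitely many functions are needed. We take $a_0$ to be even, by averaging it with its reflection.

Let $Q=\pi\otimes N(0,\sigma^2I_{d-2})$ be a reference law for $(u,z)$. For a unit vector $v$, write $z_v=v^\top z$. Under $P^v$, the pair $(u,z)$ has density $a_u(z_v/\sigma)$ with respect to $Q$, and

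$$X=(u,|u|,z),\qquad g(x)=\mathbb 1[x_2\ge L],\qquad Y=\begin{cases}\operatorname{sign}(u),&|u|\ge L,\\ \operatorname{sign}(u+z_v),&|u|<L.\end{cases}$$

**Lemma 5.2.** *For an absolute constant $C_2$, every $P^v$ satisfies Assumption 2.1 with $h=1/(C_2\ell)$.*

The two choices of $M$ now give two lower bounds.

**Theorem 5.3.** *There are absolute constants $c_0,C_3>0$ with the following property. Let $h\in(0,1]$, $p\le1/8$, $\kappa\ge1$ and $d\ge C_3\kappa^3$. Consider either of two cases.*

- *(a) $\mu=0$ and $\kappa\le c_0\min\{h^{-1}\ln(1/p),\,h^{-2}\}$.*
- *(b) $0<\mu<1/2$ and $\kappa\le c_0h^{-2}/\ln(1/\mu)$.*

*There is a finite family of distributions with a common linear filter and $B=O(\sqrt d/h)$, satisfying Assumptions 2.1–2.3, and in case (a) also Assumption 2.4. On a uniformly random member, and against a suitable oracle, every SQ algorithm making at most $e^{\sqrt d/16}$ queries of tolerance $d^{-\kappa/8}$ has error at least $1/5$ with probability at least $0.99$.*

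The families satisfy the stronger margin condition $P(Yt(X)<2)\le\mu$, so the margin exceeds the pace, as the analysis in [1] requires. They also satisfy the $(1,\mu)$-separation condition of [1]: at most a $\mu$ fraction of instances lie within distance one of the other class.

Combining Theorems 3.5 and 5.3 gives the following.

**Corollary 5.4.** *Fix $p\le1/8$ and target error $1/10$. Let $h$ be small, $d$ large in terms of $h$, $B\le d$ and $\mu=h^2$.*

1. *Under Assumptions 2.1–2.4, time $d^{O(h^{-1}\log^2(1/h))}$ suffices, and every SQ learner needs a number of queries or an inverse tolerance of $d^{\Omega(1/h)}$.*
2. *Without Assumption 2.4, the lower bound rises to $d^{\Omega(h^{-2}/\log(1/h))}$.*

The two parts allow the same probability of margin violations. They differ only in whether these violations may include mistakes on accepted instances.

## 6 Related Work

Support isolation and its small-paced treatment are due to Xie, Sun and Li [1]. Their analysis builds on gradual domain adaptation [4], where the sequence of intermediate distributions is given. Wei et al. [2] introduced the expansion assumption. The closest error guarantee is that of Cai et al. [3], who obtain error $O(\mu/h)$, with their other parameters fixed, for the solution of a consistency-constrained problem. They explicitly leave its optimization aside. Our last step, from local consistency to accuracy, is the argument of [2, 3]. Analyses of efficient self-training [5, 6] assume particular distributions and a sufficiently accurate initial classifier. Clustering algorithms such as [17, 18] require separated means or covariances. Azar and Nadler [20] study computational benefits of combining labeled and unlabeled data for sparse Gaussian mixtures.

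The threshold-and-delete step of Algorithm 1 comes from iterative polynomial filtering [8, 9, 10, 11]. When applied to distribution shift [9, 11], these filters assume concentration properties of the training distribution and may abstain away from its support. Here the rejected region must be classified. What we add is filtering with envelopes, and filtering each labeled class against the other to create a reference set with light tails. The surviving set resembles the non-separable part of a dataset in the decomposition of Ji and Telgarsky [19].

The correlation argument in our lower bound is that of Diakonikolas, Kane and Stewart [14]. Removing parts of a Gaussian while preserving moments is also an established technique [15], and [16] repairs a deleted tail by a bounded density correction. Lemma 5.1 is a variant suited to proving expansion.

## 7 Conclusion

For linear targets with clean accepted labels, and for fixed accuracy and acceptance rate, the exponent of learning under support isolation equals the number of small paces up to logarithmic factors. The lower bounds apply to SQ algorithms, and the upper bound is not meant as a practical method. We have not closed the logarithmic gap, and we do not know whether exponent $\tilde O(1/h^2)$ is attainable without clean accepted labels.

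## A Proofs for Section 3.2

### A.1 Proof of Lemma 3.1

If $P_y(\mathcal N_T(A))\le1/2$, expansion applies to each of $A,\mathcal N_1(A),\dots,\mathcal N_{T-1}(A)$. It gives $P_y(\mathcal N_T(A))\ge(1+h)^T\zeta\ge1$, a contradiction. The same holds for $A'$. Hence $\mathcal N_T(A)$ and $\mathcal N_T(A')$ both have mass above $1/2$, and they intersect. ∎

### A.2 Proof of Lemma 3.2

Evaluation at a point of the unit ball belongs to $\mathcal M$, and the envelopes are a maximum and a minimum of linear functions of $f$. This proves (1).

For $|\alpha|\le k/2$, the constraints give

$$\tilde{\mathbb E}[z_i^2z^{2\alpha}]\le\tilde{\mathbb E}[\|z\|^2z^{2\alpha}]\le\tilde{\mathbb E}[z^{2\alpha}].$$

By induction and Cauchy–Schwarz, $|\tilde{\mathbb E}z^\beta|\le1$ whenever $|\beta|\le k+2$. As a polynomial in $z$, the monomial $(x+\rho z)^\beta$ has coefficient norm at most $(2D)^{k+2}$. This proves (2).

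For (3), let $q^*$ be the maximum of $q$ on the interval. By the Markov–Lukács theorem [21, §1.21], a polynomial of degree at most $2j$ that is nonnegative on $[-1,1]$ equals $S_0(s)+(1-s^2)S_1(s)$, where $S_0,S_1$ are sums of squares of degrees at most $2j$ and $2j-2$. Apply this to $q^*-q(t(x)+\rho s)$ and substitute $s=w^\top z$. Since

$$1-(w^\top z)^2=(1-\|z\|^2)+\|z-(w^\top z)w\|^2,$$

every $\tilde{\mathbb E}\in\mathcal M$ satisfies $\tilde{\mathbb E}f(x+\rho z)\le q^*$. Part (1) gives equality. For the minimum, replace $q$ by $-q$. ∎

### A.3 Proof of Lemma 3.3

For $a\le K$, the number of $s\in\{1,\dots,K\}$ with $a>s$ lies between $a-1$ and $a_+$. Summing the left side of Step 3 over $s$ therefore gives at least $\Phi(f)-1\ge1$, so a valid $s$ exists. Each round deletes mass at least $1/K$, which bounds the number of rounds.

Deleted instances lie in $V^\circ$ by Lemma 3.2(1). An instance of $A\cap\mathcal N_R(V)$ has upper envelope above the threshold in some round. In each round, the mass of such instances is at most $1/\lambda$ times the deleted mass. The total is at most $1/\lambda=p/16$.

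Finally, the stopping rule gives $\max_{\mathcal F}\Phi\le3$, which is (1). ∎

### A.4 Proof of Lemma 3.4

**Sampling event.** Consider the following events, each taken alone or intersected with $\{Y=y\}$:

- $\{\|X\|>D\}$, $\{g(X)=1\}$ and $\{Yt(X)<1\}$;
- $V^\circ$ and the complement of $\mathcal N_R(V)$, for every list of at most $K$ grid polynomials with thresholds in $\{1,\dots,K\}$;
- $\{f>\theta\}$, $\{f<\theta\}$ and $\mathcal N_{1/2}(\{f=\theta\})$, for every grid polynomial $f$ and every $\theta$ allowed in Step 4.

This family does not depend on $n$, and the logarithm of its size is $(dD)^{O(k)}$. Note that $1/\zeta\le D^2$. By Hoeffding's inequality and a union bound, some $n=(dD)^{O(k)}$ makes all the empirical frequencies accurate to within $\zeta$, with probability at least $0.99$. We assume this event from now on.

Markov's inequality gives $P(\|X\|>D)\le\zeta$. Hence $m(U)\ge1-2\zeta$ and $m(L_y)\ge p-3\zeta\ge3p/4$.

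By Assumption 2.4, $U$ contains instances with $t\ge0$ and with $t\le0$. Thus $|b|\le D$ and $\|t\|_1\le\sqrt d+D\le2dD$. The coefficient norm is submultiplicative, so $\pm(t/R)^j\in\mathcal F$ for $j\le k+1$.

**Return in Step 1.** Suppose $m(C_y)<p/2$. Then mass at least $p/4$ was deleted, so $P(V_y^\circ,Y=y)\ge p/4-\zeta\ge\zeta$. No point of $V_y^\circ$ is within distance $R$ of a point outside $V_y$. Lemma 3.1 gives $P_y(V_y^c)<\zeta$.

Also $m(L_{-y}\setminus\mathcal N_R(V_y))\ge3p/4-p/16$, so $P_{-y}(\mathcal N_R(V_y)^c)\ge\zeta$. Lemma 3.1 gives $P_{-y}(V_y)<\zeta$. The returned classifier therefore has error at most $\zeta$.

**Mass deleted in Step 2.** Now suppose $m(C_y)\ge p/2$ for both classes. Then $m(C_y\setminus\mathcal N_R(V_0))\ge p/2-p/16$, and the same argument gives $P_y(V_0)<\zeta$ for both $y$. Since $U\setminus U'\subseteq V_0^\circ\subseteq V_0$, we have $m(U\setminus U')\le2\zeta$. Hence $m(U')\ge1-4\zeta$.

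**Moments.** Put $a(x)=(|t(x)|/R-1)_+$. Then

$$(1+|t|/R)^k\le(2+a)^k\le3^k\max\{1,a\}^k.\tag{3}$$

Apply (1) to $\mathrm{Peel}(L_{-y},L_y)$ with the odd power $f=(yt/R)^{k+1}$. On $L_{-y}$ we have $yt\le0$, so $\overline f_R\le1$ by Lemma 3.2(3). On $C_y$ we have $yt=|t|$, so

$$\underline f_R=(|t|/R-1)^{k+1}\ge a^{k+1}-1 .$$

Therefore $\langle a^{k+1}\rangle_{C_y}\le\lambda+4$. Using (3) and $\lambda\ge32$,

$$\big\langle(1+|t|/R)^k\big\rangle_C\le3^k(2\lambda+9)\le3^{k+1}\lambda .$$

Next apply (1) to $\mathrm{Peel}(C,U)$ with the even power $f=(t/R)^k$. Here $\underline f_R=a^k$ and $\overline f_R=(1+|t|/R)^k$, so $\langle a^k\rangle_{U'}\le3^{k+1}\lambda^2+3$. By (3),

$$\big\langle(1+|t|/R)^k\big\rangle_{U'}\le3^k(3^{k+1}\lambda^2+4)\le4\lambda^29^k .$$

This proves (2) for both sets. ∎

### A.5 Proof of Theorem 3.5

The running time follows from Section 4, since $D\le(B/\zeta)^{O(1)}$. We work on the sampling event of Appendix A.4. By Lemma 3.4, we may assume that the algorithm passes Step 1.

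**A polynomial with small objective.** For $\alpha\in(0,1)$ there is a polynomial $q$ of degree $O(\alpha^{-1}\log(1/\zeta))$ such that $|q|\le1$ on $[-1,1]$ and $|q(s)-\operatorname{sign}(s)|\le\zeta$ for $\alpha\le|s|\le1$ (see [22]). Take

$$\Lambda=36R,\qquad\alpha=\frac1{2\Lambda},\qquad f^*=q(t/\Lambda).$$

For $C_1$ large enough, $\deg q\le k$. Expanding $q$ in Chebyshev polynomials gives $\|q\|_1\le2(k+1)3^k$, so $f^*\in\mathcal F$. The extremal property of Chebyshev polynomials gives $|q(s)|\le(2|s|)^k$ for $|s|\ge1$.

Using Lemma 3.2(3), we bound the two sums in $\Psi(f^*)$ on three groups of instances.

- If $|t|+1/2>\Lambda$, then $|f^*|\le18^{-k}(1+|t(x)|/R)^k$ on $\mathbb B(x,1/2)$, and this bound is at least one. Each summand is at most twice the bound. By (2), the total is at most $16\lambda^22^{-k}$, which is at most $\zeta$ because $\lambda\le1/\zeta$.
- If $|t|+1/2\le\Lambda$ and $Yt\ge1$, then $Yf^*\in[1-\zeta,1]$ on that ball. The total is at most $2\zeta$.
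- The remaining instances have mass at most $\mu+\zeta$, and $|f^*|\le1$ on their balls. The total is at most $4(\mu+\zeta)$.

The polynomial found in Step 3 therefore satisfies $\Psi(f)\le\psi$, where $\psi=4\mu+8\zeta$.

**Consistency.** An interval of length $l$ contains at most $Jl+1$ of the $J+1$ thresholds. Averaging over the thresholds shows that the minimum in Step 4 is at most $\psi+\zeta$.

Let $Z=\mathcal N_{1/2}(\{f=\theta\})$. Every instance of $Z\cap U'$ is counted in Step 4. Adding the mass outside $U'$ and the sampling error,

$$P(Z)\le\psi+\zeta+4\zeta+\zeta=4\mu+14\zeta .$$

Let $G_y$ be the set of $x$ such that $y(f-\theta)>0$ throughout $\mathbb B(x,1/2)$. The sets $G_{+1},G_{-1},Z$ partition $\mathbb R^d$. Balls of radius $1/2$ whose centers are within distance one intersect, so $\mathcal N(G_y)\subseteq G_y\cup Z$. Applying expansion to whichever of $G_{\pm1}$ has smaller $P_y$-mass gives

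$$\min\{P(G_y,Y=y),\,P(G_{-y},Y=y)\}\le P(Z,Y=y)/h.\tag{4}$$

**Identifying the sign.** An instance of $C_y$ with $y(f-\theta)\le0$ has $|f-y|\ge1/2$. Such instances have mass at most $2\psi$. Since $\mu,\zeta\le hp/200$,

$$P(G_y,Y=y)\ge\frac p2-2\psi-\zeta-P(Z)\ge\frac p2-12\mu-31\zeta\ge\frac{57p}{200}.$$

The right side of (4) is at most $18p/200$, so the minimum in (4) is its second term. The error is at most

$$P(Z)+\sum_yP(G_{-y},Y=y)\le\frac{2P(Z)}h\le\frac{8\mu+28\zeta}{h}\le\frac{8\mu}h+\varepsilon .\qquad∎$$

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Let $E=I\cup\{|s|>M\}$ and $F(s)=q(s)e^{-s^2/2}$, with $\deg q\le\kappa$. In this proof, norms are Lebesgue norms on $\mathbb R$.

The function $F$ is a combination of the first $\kappa+1$ Hermite functions. These are orthogonal eigenfunctions of $-d^2/ds^2+s^2$ with eigenvalues at most $2\kappa+1$, so

$$\|F'\|_2^2+\|sF\|_2^2\le(2\kappa+1)\|F\|_2^2.\tag{5}$$

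Thus $\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le\sqrt{2\kappa+1}\,\|F\|_\infty\|F\|_1$, which gives

$$\|F\|_\infty\le\sqrt{2\kappa+1}\,\|F\|_1,\qquad\|F\|_2\le(2\kappa+1)^{1/4}\|F\|_1 .$$

In particular, $\int_I|F|\le(\sqrt3/200)\|F\|_1$.

Applying (5) at degrees $\kappa,\dots,2\kappa-1$ gives $\|s^\kappa F\|_2\le(4\kappa)^{\kappa/2}\|F\|_2$. For $M=200\sqrt\kappa$, Cauchy–Schwarz yields

$$\int_{|s|>M}|F|\le\sqrt{\frac{2M}{2\kappa-1}}\;100^{-\kappa}(2\kappa+1)^{1/4}\|F\|_1\le0.3\,\|F\|_1 .$$

For either choice of $M$, it follows that $\int_E|F|\le\frac13\|F\|_1$, and hence $\int_E|F|\le\frac12\int_{E^c}|F|$.

The map $F|_{E^c}\mapsto\int_EF$ is therefore a linear functional of norm at most $1/2$ on a subspace of $L^1(E^c)$. By the Hahn–Banach theorem it is represented by a function $e$ with $|e|\le1/2$. Take $a=(1+e)\mathbb 1_{E^c}$. ∎

### B.2 Proof of Lemma 5.2

We treat the positive class. The negative class is handled in the same way after reflection.

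Use coordinates $(u,s,z_\perp)$, where $s=z_v$. Let $\nu$ be $Q$ conditioned on $|s|\le\sigma M$, which is a product measure in these coordinates. Within this range of $s$, the positive class occupies

$$\Gamma=\{u\ge L\}\cup\{u>-L,\ [u]+s\ge4\}.$$

This set is preserved by increasing $u$ or $s$, and by changing $z_\perp$. The atom at $u=0$ alone gives $P^v(Y=+1)\ge1/10$. By Lemma 5.1, the density of $P_{+1}$ with respect to $\nu$ is therefore between $0.4$ and $15$ on $\Gamma$, and zero elsewhere.

**A gradient inequality.** Let $F$ be bounded and Lipschitz, let $|\nabla F|$ denote its local Lipschitz constant, and put $\omega=|\nabla F|\mathbb 1_\Gamma$. Draw $W=(u,s,z_\perp)$ and $W'=(u',s',z'_\perp)$ independently from $\nu$. Set $\bar u=\max\{u,u'\}$ and $\bar s=\max\{s,s'\}$. If $W,W'\in\Gamma$, the path

$$W\to(\bar u,s,z_\perp)\to(\bar u,\bar s,z_\perp)\to(\bar u,\bar s,z'_\perp)\to(\bar u,s',z'_\perp)\to W'$$

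stays in $\Gamma$. We bound the expected absolute change of $F$ along each leg, on this event.

- For $x\ne0$, we have $\Pr(u<x<u')\le\frac14e^{-|x|/\ell}$, which is $\ell$ times the density of $\pi$ at $x$. Integrating $\omega$ along the first leg gives at most $\ell\,\mathbb E_\nu\omega$.
- The law of $\bar u$ is at most $2\pi$, meaning twice the measure $\pi$. By the Gaussian Mills ratio bound, $\Pr(s<x<s')$ is at most $2\sigma$ times the density of $s$ at $x$, with or without truncation. The second leg gives at most $4\sigma\,\mathbb E_\nu\omega$.
- The law of $(\bar u,\bar s)$ is at most four times that of $(u,s)$. For Lipschitz $\phi$ and independent $G,G'\sim N(0,\sigma^2I)$, the Maurey–Pisier inequality [23] gives $\mathbb E|\phi(G)-\phi(G')|\le2\sigma\,\mathbb E\|\nabla\phi(G)\|$. The third leg gives at most $8\sigma\,\mathbb E_\nu\omega$.

The last two legs are symmetric to the first two. Using $\sigma\le\ell$ and the density bounds, we obtain an absolute constant $C_4$ such that

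$$\mathbb E_{P_{+1}\otimes P_{+1}}|F(W)-F(W')|\le C_4\ell\;\mathbb E_{P_{+1}}|\nabla F|.\tag{6}$$

**Expansion.** Let $0<P_{+1}(V)\le1/2$, and put $\Delta=P_{+1}(\mathcal N(V)\setminus V)$. Let $\tilde V$ be the preimage of $V$ under the $\sqrt2$-Lipschitz map $(u,z)\mapsto(u,|u|,z)$. Define

$$F=\min\{1,\,(2-4\operatorname{dist}(\cdot,\tilde V))_+\}.$$

Then $F=1$ when $X\in V$, and $F=0$ when $X\notin\mathcal N(V)$. Moreover, $|\nabla F|\le4$, and it vanishes unless the distance lies in $[1/4,1/2]$, in which case $X\in\mathcal N(V)\setminus V$. Inequality (6) gives

$$2P_{+1}(V)\left(\tfrac12-\Delta\right)\le4C_4\ell\Delta .$$

Hence $\Delta\ge P_{+1}(V)/(4C_4\ell+1)$, and $C_2=4C_4+1$ suffices. ∎

### B.3 Proof of Theorem 5.3

**The assumptions.** Set $\ell=1/(C_2h)$ and $t(X)=(u+z_v)/\sqrt2$. In both cases, a small enough $c_0$ ensures $\sigma\le\ell$, so Lemma 5.2 gives expansion.

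Each $a_u$ has Gaussian mean one, so $u$ has law $\pi$ under $P^v$. Hence $P^v(g=1,Y=y)=\frac14e^{-L/\ell}$. Also $\mathbb E\|X\|^2\le2d\ell^2$.

When $|u|<L$, the gap gives $Y(u+z_v)\ge3.5$. When $|u|\ge L$, we have $Y(u+z_v)\ge L-|z_v|$. Thus

$$|z_v|\le L-3\quad\Longrightarrow\quad Yt(X)\ge2.\tag{7}$$

In case (a), take $M=200\sqrt\kappa$ and $L=\ell\ln(1/(4p))\ge\frac\ell3\ln(1/p)$. For small $c_0$ we have $\sigma M=320000\kappa\le L-4$. The conclusion of (7) then holds almost surely, which gives Assumptions 2.2–2.4 and separation with $\mu=0$.

In case (b), take $M=\infty$ and $L=\ell\ln2$. Each class has accepted mass $1/8\ge p$. For small $c_0$,

$$P^v(|z_v|>L-4)\le3\exp\left(-\frac{(L-4)^2}{2\sigma^2}\right)\le\mu .$$

Outside this event, (7) applies to the instance and to every instance within distance one of it, so their labels agree. This gives Assumption 2.2 and $(1,\mu)$-separation.

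**Queries.** By concentration on the sphere and a union bound, for large $d$ there are $N=\lfloor e^{\sqrt d/8}\rfloor$ unit vectors in $\mathbb R^{d-2}$ with pairwise inner products at most $d^{-1/4}$ in absolute value. Our family consists of the corresponding $P^v$.

The revealed label is $\operatorname{sign}(u)\mathbb 1[|u|\ge L]$ for every $v$. A query is therefore a function $\phi(u,z)$, and

$$\mathbb E_{P^v}\phi-\mathbb E_Q\phi=\mathbb E_Q[\phi e_v],\qquad e_v=a_u(z_v/\sigma)-1 .$$

We have $|e_v|\le1$, and the Hermite coefficients of $a_u-1$ vanish through degree $\kappa$. Orthonormal Hermite polynomials of degree $i$, evaluated at $z_v/\sigma$ and $z_{v'}/\sigma$, have correlation $(v^\top v')^i$, and those of different degrees are uncorrelated. Conditioning on $u$ gives

$$|\mathbb E_Q[e_ve_{v'}]|\le d^{-(\kappa+1)/4}\qquad(v\ne v').$$

Let $\tau=d^{-\kappa/8}$, and suppose $|\mathbb E_Q[\phi e_v]|>\tau$ for $j$ vectors $v$. Summing these $e_v$ with suitable signs and applying Cauchy–Schwarz,

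$$j^2\tau^2\le j+j^2d^{-(\kappa+1)/4}\le j+j^2\tau^2/2 .$$

Hence $j\le2d^{\kappa/4}$.

Let the oracle answer $\mathbb E_Q\phi$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's randomness, and consider its run in which every answer is $\mathbb E_Q\phi$. This is the actual run for all but $2d^{\kappa/4}e^{\sqrt d/16}$ vectors $v$. When $d\ge C_3\kappa^3$, this number is at most $N/200$.

**The output.** Let $\hat y(z)$ be the classifier returned by that run, restricted to $u=0$. Under $P^v$, conditionally on $u=0$, its correlation with the label is

$$\mathbb E_Q[\hat y\,b_v],\qquad b_v=a_0(z_v/\sigma)\operatorname{sign}(z_v).$$

Each $b_v$ is odd and bounded by $3/2$, so $|\mathbb E_Q[b_vb_{v'}]|\le\frac94d^{-1/4}$ for $v\ne v'$. If $j$ of the correlations exceed $1/5$, the same Cauchy–Schwarz argument gives

$$\frac{j^2}{25}\le\frac94\left(j+j^2d^{-1/4}\right).$$

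For large $d$, this forces $j\le113\le N/200$.

For at least $99\%$ of the vectors $v$, the conditional error at $u=0$ is therefore at least $2/5$. Since $u=0$ has probability $1/2$, the total error is at least $1/5$. Averaging over the algorithm's randomness completes the proof. ∎
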